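# From Cliques to Hyperedges: The Limits of Hypergraph Reconstruction and How to Reach Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a hypergraph can be reconstructed from its projected graph when its distribution is known. Statistical limits have so far been established for models in which all hyperedges of a given size are equally likely. We give every hyperedge of size at most $k$ its own probability, and we allow bounded dependence.

(1) We show that one local statistic governs all such models: the probability $\rho_e$ that $e$ is a hyperedge, given only that it is a clique. For all but a $\delta$ fraction of the hyperedges, the posterior given the entire projection, including edge multiplicities, is within a factor $O(\delta^{-\binom k2})$ of $\rho_e$. The exponent is optimal. The same statistic determines the information lost in projection, up to a constant per hyperedge.

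(2) We deduce that a clique sampler based on $\rho$, given a constant factor more budget, finds nearly every hyperedge that any algorithm finds. For degree-corrected models we obtain an explicit criterion: a hyperedge of size $d\ge3$ is recoverable when the product of its node degrees is below $m^{(d-1)/2}$, and not when it is far above. Here $m$ is the expected number of hyperedges.

## 1 Introduction

Many networks record group interactions only through the pairs involved. A paper becomes a clique of coauthors, and a meeting becomes a clique of contacts. The resulting graph has other cliques too, which either sit inside a single group or are pieced together from several.

Wang and Kleinberg [1] showed that these two patterns can defeat reconstruction by maximal cliques in the worst case. They proposed using domain knowledge, supplied by a training hypergraph. Their method estimates how often cliques of each type are hyperedges, samples the promising types within a budget, and classifies the samples by local features.

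This method reads very little of the graph. An ideal decoder would compare all clique covers of the projection, and distant edges could change its verdict on any one clique. That raises four questions. **(Q1)** With full knowledge of the domain and unlimited computation, which hyperedges can be identified? **(Q2)** How much information does projection destroy? **(Q3)** How much is lost by using a clique sampler in place of the ideal decoder? **(Q4)** What needs to be learned from training data?

**Reconstruction in an arbitrary model.** We answer these questions, up to constant factors, for every distribution with independent or boundedly dependent hyperedges of bounded size. Theorem 1 shows that the ideal decoder learns little more about a typical hyperedge than that it is a clique. It needs no symmetry, sparsity or condition on overlaps. The remaining results follow from it or from its proof.

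**Previous work.** Young, Petri and Peixoto [2] introduced a Bayesian reconstruction method. Bresler, Guo and Polyanskiy [3] began the study of recovery thresholds for the $d$-uniform Erdős–Rényi hypergraph. With Yao [4], they proved that at average degree $n^\alpha$, partial recovery has an all-or-nothing transition at $\alpha=(d-1)/(d+1)$, with or without multiplicities. Gong, Li and Xu [5] added independent edge noise. Morgan and Guo [6] proved an achievability result for several hyperedge sizes, with one probability per size.

In all these threshold results the nodes are interchangeable. The partial recovery threshold of [4] is the equal-degree case of our Theorem 7. Appendix B discusses related techniques.

## 2 Preliminaries

**Hypergraph and Projection.** A hypergraph $\mathcal H$ is a set of subsets of a finite node set, each of size between $2$ and $k$. Put $\gamma=\binom k2$. The multiplicity $W(f)$ of a node pair $f$ is the number of hyperedges containing it. The projection $G$ consists of the pairs with $W(f)>0$. Logarithms are natural.

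**Model.** A model is a distribution of $\mathcal H$. Write $p_e=\Pr(e\in\mathcal H)$ and $m=\sum_ep_e>0$. For $\Lambda\ge1$, the model is *$\Lambda$-bounded* if, for every $e$,
$$\Pr\big(e\in\mathcal H\mid \mathcal H\setminus\{e\}\big)\le\Lambda p_e\quad\text{almost surely.}$$
Independent hyperedges with arbitrary probabilities give $\Lambda=1$. A mixture of independent models is $\Lambda$-bounded if no component gives any $e$ probability above $\Lambda p_e$. This covers block models with hidden labels.

**Algorithm.** An algorithm knows the model, sees $W$, and outputs a set $A$ of cliques of $G$. It may be randomized and has unlimited time. Its *budget* is $\mathbb E|A|$, and its *Jaccard score* is
$$J(A)=\frac{\mathbb E|A\cap\mathcal H|}{\mathbb E|A\cup\mathcal H|}.$$
Let $J^*$ be the best possible score. The algorithms we construct use $G$ but not $W$.

**Clique Precision.** Define
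$$\rho_e=\Pr(e\in\mathcal H\mid e\text{ is a clique of }G)=\frac{p_e}{\Pr(e\text{ is a clique of }G)},$$
with $\rho_e=0$ if $p_e=0$. This is a per-clique version of the pooled statistic $\rho(n,k)$ of [1]. For independent models and fixed $k$, inclusion–exclusion over the pairs in $e$ computes it in polynomial time.

## 3 Analysis of What the Projection Reveals

All proofs are in Appendix A.

**Hyperedges that can be identified (Q1).** A list chosen only by checking which sets are cliques might be expected to contain about $\sum_{e\in A}\rho_e$ true hyperedges. No way of choosing the list does much better.

**Theorem 1.** *Consider a $\Lambda$-bounded model. Let $\delta\in(0,1]$ and $L=4\Lambda(2\Lambda\gamma^3/\delta)^\gamma$. Every algorithm satisfies*
$$\mathbb E|A\cap\mathcal H|\le L\,\mathbb E\sum_{e\in A}\rho_e+\delta m.\tag{1}$$
*Moreover, let $\pi_e$ be the posterior probability of $e\in\mathcal H$ given $G$, or given $W$. The expected number of true hyperedges that violate*
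$$\delta\rho_e\le\pi_e\le2L\rho_e$$
*is at most $3\delta m$.*

The factor $L$ does not depend on the number of nodes or on the probabilities $p_e$. Thus a hyperedge whose clique usually arises in some other way stays hidden, however the rest of the graph is used.

The proof is a compression argument. Suppose an algorithm finds many hyperedges of small precision. Remove them, and break each into the fragments from which its clique would most likely be pieced together. The remaining hyperedges and an unordered collection of fragments determine $W$. They therefore determine the algorithm's list, which tells us cheaply how to reassemble the fragments. This would describe $\mathcal H$ more concisely than its probability allows.

Global reasoning can help on a small share of the hyperedges, because removing common hyperedges can expose rare ones. Theorem 1 has the right tradeoff for this effect.

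**Theorem 2.** *For every $k\ge3$ and $0<\delta\le1/(8\,k!)$, there is an independent model in which (1) fails whenever $L<\frac14(8\,k!\,\gamma\delta)^{-\gamma}$.*

**Information lost in projection (Q2).** Write $\mathrm{Ent}$ for Shannon entropy.

**Theorem 3.** *For a $\Lambda$-bounded model, let $I=\sum_ep_e\log(1/\rho_e)$ and $L_1=4\Lambda(2\Lambda\gamma^3)^\gamma$. Then*
$$I-m\log L_1\le\mathrm{Ent}(\mathcal H\mid W)\le\mathrm{Ent}(\mathcal H\mid G)\le I+m.$$

So projection loses $\log(1/\rho_e)$ nats on hyperedge $e$, up to an average error of $O(k^2\log(k\Lambda))$. Edge multiplicities restore at most that error.

## 4 Optimal Hypergraph Reconstruction

**Overview.** Sec. 4.1 compares a clique sampler with all algorithms, and Sec. 4.2 treats near-perfect reconstruction (Q3). Sec. 4.3 replaces knowledge of the model by a training hypergraph (Q4).

### 4.1 Clique Sampler

Let $S_\theta$ be the set of cliques of $G$ with $\rho_e\ge\theta$, and let
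$$\varphi(\theta)=\frac1m\sum_{e:\,\rho_e\ge\theta}p_e .$$
This sampler finds $\varphi(\theta)m$ true hyperedges in expectation. Its budget is at most $\varphi(\theta)m/\theta$.

**Theorem 4.** *Consider a $\Lambda$-bounded model, with $L$ as in Theorem 1.*

*(a) Given $\beta>0$, let $\theta=\delta m/(L\beta)$. Then $S_\theta$ has budget at most $L\beta/\delta$. Every algorithm with budget at most $\beta$ satisfies $\mathbb E|(A\cap\mathcal H)\setminus S_\theta|\le2\delta m$.*

*(b) Let $r=\max\{\theta\in(0,1]:\varphi(\theta)\ge\theta\}$. Then*
$$r/2\le J(S_r)\le J^*\le C_{k,\Lambda}\,r^{1/(\gamma+1)}.$$

*(c) Take a sequence of models with $k,\Lambda$ fixed. Suppose that, for some $\varepsilon\to0$, the hyperedges with $\varepsilon<\rho_e<1-\varepsilon$ have total probability $o(m)$. Then $J^*=\varphi(1/2)+o(1)$, and $S_{1/2}$ attains this score.*

By (b), some algorithm achieves a Jaccard score bounded away from zero if and only if the clique sampler does. This characterizes weak recovery in every $\Lambda$-bounded model.

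### 4.2 Maximal Cliques

Wang and Kleinberg use the accuracy of maximal cliques to measure how difficult reconstruction is. After filtering by $\rho$, this measure locates the right density scale. Let $\mathcal H_t$ keep each hyperedge of $\mathcal H$ independently with probability $t$.

**Theorem 5.** *Consider an independent model with $\mathbb EW(f)\le1$ for every pair $f$. Suppose some algorithm has budget at most $Bm$, where $B\ge1$, and finds at least $(1-\varepsilon)m$ hyperedges in expectation. Then for every $t\in(0,1]$ there is a $\theta$ with the following property. Among the cliques of the projection of $\mathcal H_t$ that have $\rho_e\ge\theta$ in the original model, let $A_t$ be the inclusion-maximal ones. Then*
$$\mathbb E|A_t\triangle\mathcal H_t|\le C_k\big(\varepsilon+(Bt)^{1/(\gamma+2)}\big)\,tm.$$

In particular, suppose almost exact recovery is statistically possible at some density. Then filtered maximal cliques achieve it after any thinning with $t\to0$, however slowly $t$ decreases.

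### 4.3 Learning from One Training Hypergraph

Suppose the node sets of size at most $k$ are divided into $T$ fixed *cells*, for example by size and node attributes. The learner sees an independent training sample $\mathcal H_0$ and the query graph $G$. It can recognize cells in both, but it needs no alignment of node identities.

**Theorem 6.** *Consider an independent model in which $\rho_e$ varies by a factor of at most $\Gamma$ within each cell. Put $\theta'=\delta\theta/(2\Gamma)$. Keep a cell if its number of training hyperedges is at least $\theta'$ times its number of query cliques. Output all query cliques in the kept cells. This list $A$ has budget at most $m/\theta'$, and*
$$\mathbb E|(S_\theta\cap\mathcal H)\setminus A|\le\delta m+3\sqrt{Tm}.$$

When $T=o(m)$, one training hypergraph therefore yields the guarantee of Theorem 4(a), up to constants.

## 5 Use Cases

### 5.1 Heavy-Tailed Degrees

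Let $D_v=\sum_{e\ni v}p_e$, and discard nodes with $D_v=0$. For a node set $U$, define
$$\ell(U)=\frac{\prod_{v\in U}D_v}{m^{|U|-1}},\qquad \kappa_U=\frac{\prod_{v\in U}D_v}{m^{(|U|-1)/2}}.$$
Call an independent model *$\Gamma$-degree-bounded*, for $\Gamma\ge1$, if $m\ge1$, every $D_v\le\sqrt m$, and every $p_e\le\Gamma\ell(e)$. Chung–Lu hypergraphs below the structural cutoff are examples. So are their versions with communities whose affinities have bounded ratios.

**Theorem 7.** *Consider $\Gamma$-degree-bounded models.*

*(a) For each $\delta>0$ there is $C=C(k,\Gamma,\delta)$ with the following property. Given $\beta\ge m$, let $S$ contain, for each size $d\le k$, the $\lceil C\beta\rceil$ cliques of size $d$ with the smallest product of degrees in $G$ (all of them, if there are fewer). Every algorithm with budget at most $\beta$ satisfies $\mathbb E|(A\cap\mathcal H)\setminus S|\le\delta m$.*

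*(b) Take a sequence of $d$-uniform models, with $d\ge3$ and $\Gamma$ fixed. Suppose that, for some $\omega\to\infty$, the hyperedges with $1/\omega<\kappa_e\le\omega$ have total probability $o(m)$. Then*
$$J^*=\frac1m\sum_{e:\,\kappa_e<1}p_e+o(1).$$

The rule in (a) uses no training data and no community detection.

If all degrees are of order $n^\alpha$, with $0\le\alpha<1$, then $\kappa_e$ is of order $n^{(\alpha(d+1)-(d-1))/2}$. Part (b) then gives the threshold of [4].

With unequal degrees, recovery need not be all-or-nothing. Take $n$ nodes of weight $n^{0.2}$ and $n^{0.65}$ hubs of weight $n^{0.55}$. Give each triple probability equal to the product of its weights divided by the squared total weight. A triple is recoverable precisely when it contains at most one hub, so $J^*\to1/2$.

### 5.2 Nested and Correlated Hyperedges

A meeting may produce a large hyperedge together with several nested ones. Such dependence need not be $\Lambda$-bounded for any fixed $\Lambda$.

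To model it, let *events* $c$ occur independently with probabilities $p_c>0$, and let $m=\sum_cp_c$. Event $c$ contributes a set $h(c)$ of at most $K$ hyperedges. Its projection $g(c)$ has at most $\gamma$ edges, where $\gamma$ is now any positive integer. Let $\mathcal H$ be the union of the contributions. Define the motif score
$$Y_e(G)=\sum_{c:\,e\in h(c)}\frac{p_c\,\mathbf 1\{g(c)\subseteq G\}}{\Pr(g(c)\subseteq G)}.$$

**Theorem 8.** *Let $L=4(2\gamma^3/\delta)^\gamma$. The expected number of true hyperedges that violate*
$$\delta Y_e(G)\le\Pr(e\in\mathcal H\mid G)\le2LY_e(G)$$
*is at most $3K\delta m$.*

The posterior is again local. It is approximated by a weighted count of small subgraphs containing $e$.

## 6 Conclusion

For hyperedges of bounded size and bounded dependence, clique precision determines the posterior of a typical hyperedge up to a constant factor. It also determines the information lost in projection, up to a constant per hyperedge, and whether weak recovery is possible. A clique sampler reaches these limits with a constant factor more budget. Appendix C lists what remains open.

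# Appendix

## A Proofs

We use two standard facts about independent random variables [13].

- **Harris's inequality.** Two increasing events are nonnegatively correlated. An increasing event and a decreasing event are nonpositively correlated.
- **Self-bounding functions** ([13], Theorem 6.12). Let $Z\ge0$, and let $Z_i$ not depend on the $i$th variable. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\Pr(Z\le\mathbb EZ/2)\le\exp(-\mathbb EZ/8)$.

### A.1 Proof of Theorem 1

We work in a setting that also covers Theorem 8. There is a finite set of *items* $c$, each with a set $g(c)$ of at most $\gamma$ node pairs. A random set $X$ of items has marginals $p_c>0$ and satisfies $\Pr(c\in X\mid X\setminus\{c\})\le\Lambda p_c$.

For a set $R$ of items, put $W_R=\sum_{c\in R}\mathbf 1_{g(c)}$. We observe $W=W_X$, whose support is $G$. Let $m=\sum_cp_c$ and $\rho_c=p_c/\Pr(g(c)\subseteq G)$. For Theorem 1, the items are the hyperedges with $p_e>0$, and $g(e)$ is the set of pairs in $e$.

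For a nonempty set $S$ of pairs, define its *load* by
$$\lambda_S=\sum_{c:\,S\subseteq g(c)}p_c.$$
For a partition $P$ of a set $g$ of pairs, let $\mathcal E_P$ be the event that there are distinct items $c_S\in X$, one for each $S\in P$, with $S\subseteq g(c_S)$. A set of at most $\gamma$ pairs has at most $\gamma^\gamma$ partitions.

**Lemma 9.** *We have $\{g\subseteq G\}=\bigcup_P\mathcal E_P$ and $\Pr(\mathcal E_P)\le\prod_{S\in P}\min(1,\Lambda\lambda_S)$.*

*Proof.* If $g\subseteq G$, assign each pair of $g$ to an item of $X$ containing it. Grouping the pairs by item gives a partition $P$ for which $\mathcal E_P$ holds. The reverse inclusion is immediate.

By successive conditioning, distinct items $c_1,\dots,c_j$ all lie in $X$ with probability at most $\prod_i\Lambda p_{c_i}$. Ignore the parts with $\Lambda\lambda_S>1$, and take a union bound over the items for the other parts. ∎

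The next lemma is the main step.

**Lemma 10.** *Let $\mathcal C_0$ be a set of items with $\Lambda p_c\le1/2$. Fix a partition $P_c$ of $g(c)$ for each $c\in\mathcal C_0$, and a weight $x_S\in(0,1/2]$ for each part $S$ that occurs. Put*
$$y_c=\frac{4\Lambda p_c}{\prod_{S\in P_c}x_S}.$$
*Every list $A\subseteq\mathcal C_0$ computed from $W$ satisfies*
$$\mathbb E|A\cap X|\le\mathbb E\sum_{c\in A}y_c+2\sum_Sx_S.$$

*Proof.* Condition on the algorithm's randomness, so that $A=A(W)$. Let $Z(W)=\sum_{c\in A(W)}y_c$.

For $c\in\mathcal C_0\setminus R$, the conditional probability bound gives
$$\Pr(X=R\cup\{c\})\le\frac{\Lambda p_c}{1-\Lambda p_c}\Pr(X=R)\le2\Lambda p_c\Pr(X=R).$$
For $F\subseteq\mathcal C_0$, let $N(F)$ be the vector of counts $N_S=|\{c\in F:S\in P_c\}|$. Write $x^N=\prod_Sx_S^{N_S}$. Iterating the last bound gives, for $F$ disjoint from $R$,
$$2^{|F|}\Pr(X=R\cup F)\le\Pr(X=R)\;x^{N(F)}\prod_{c\in F}y_c.$$
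Now expand $3^{|A\cap X|}=\sum_{F\subseteq A\cap X}2^{|F|}$ and write $R=X\setminus F$. We obtain
$$\mathbb E\big[3^{|A\cap X|}\exp(-Z(W))\big]\le\sum_R\Pr(X=R)\sum_Nx^N\sum_{F}\exp\big(-Z(W_R+W_F)\big)\prod_{c\in F}y_c .$$
The innermost sum is over sets $F$ disjoint from $R$ with $N(F)=N$ and $F\subseteq A(W_R+W_F)$.

Since each $P_c$ is a partition, $W_F=\sum_SN_S\mathbf 1_S$. Hence $w=W_R+W_F$ is the same for every term of the innermost sum. That sum is therefore at most
$$\exp(-Z(w))\prod_{c\in A(w)}(1+y_c)\le1.$$
It follows that
$$\mathbb E\big[3^{|A\cap X|}\exp(-Z(W))\big]\le\sum_Nx^N=\prod_S\frac1{1-x_S}\le\exp\Big(2\sum_Sx_S\Big).$$
Jensen's inequality and $\log3>1$ finish the proof. ∎

*Proof of Theorem 1.* Let $\eta=\delta/(2\gamma)$. For each nonempty $S$ with $\lambda_S>0$, set
$$x_S=\eta\,\min(1,\lambda_S)\Big/\binom{\gamma}{|S|}.$$
These weights lie in $(0,1/2]$, and
$$2\sum_Sx_S\le2\eta\sum_cp_c\sum_{\emptyset\ne S\subseteq g(c)}\binom\gamma{|S|}^{-1}\le2\eta\gamma m=\delta m.\tag{2}$$

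Let $P_c$ maximize $\prod_{S\in P}\min(1,\lambda_S)$ over partitions of $g(c)$, and call the maximum $q_c$. Since $\binom\gamma{|S|}\le\gamma^{|S|}$, we have $\prod_{S\in P_c}x_S\ge(\eta/\gamma)^\gamma q_c$. Lemma 9 gives $\Pr(g(c)\subseteq G)\le(\gamma\Lambda)^\gamma q_c$. Therefore every item satisfies
$$\frac{4\Lambda p_c}{\prod_{S\in P_c}x_S}\le4\Lambda\Big(\frac{\Lambda\gamma^2}{\eta}\Big)^\gamma\rho_c=L\rho_c.\tag{3}$$

Apply Lemma 10 to the items of $A$ with $\Lambda p_c\le1/2$. Every other item has $L\rho_c\ge Lp_c\ge1$, so the right side of (1) already counts it in full. This proves (1), in the general item setting.

For the posterior, take $A=\{e:\pi_e>2L\rho_e\}$ and $u=\mathbb E|A\cap\mathcal H|=\mathbb E\sum_{e\in A}\pi_e$. Then (1) gives $u\le u/2+\delta m$, so $u\le2\delta m$. The expected number of true hyperedges with $\pi_e<\delta\rho_e$ is at most
$$\delta\sum_e\rho_e\Pr(e\text{ is a clique})=\delta m.\qquad∎$$

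### A.2 Proof of Theorem 2

We first prove a covering inequality that is also needed for Theorem 7.

**Lemma 11.** *Let $e$ be a set of $d\ge2$ nodes, let $M\ge1$, and let $0<D_v\le\sqrt M$ for $v\in e$. Put*
$$\ell(U)=M^{1-|U|}\prod_{v\in U}D_v,\qquad\kappa=M^{-(d-1)/2}\prod_{v\in e}D_v.$$
*Suppose $U_1,\dots,U_j\subseteq e$ have size at least two and together contain every pair in $e$. Then*
$$\prod_i\ell(U_i)\le\ell(e)\max(1,\kappa)^{d-2}.$$
*If also $\kappa\le1$ and no $U_i$ equals $e$, then $\prod_i\ell(U_i)\le\kappa\,\ell(e)$.*

*Proof.* Put $b=\log\sqrt M$, $a_v=\log(\sqrt M/D_v)\ge0$ and $a=\sum_{v\in e}a_v$. Then
$$-\log\ell(U)=(|U|-2)b+\sum_{v\in U}a_v,\qquad\log\kappa=b-a.$$
Choose $\sigma\in[0,1]$ with $\sigma a=\min(a,b)$. Let $n_v\ge1$ be the number of sets $U_i$ containing $v$. These sets cover the other $d-1$ nodes, so $\sum_i(|U_i|-2)\ge d-1-n_v$. Using $b\ge\sigma a$, we get
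$$\begin{aligned}-\sum_i\log\ell(U_i)&\ge\sum_va_v\Big(\sigma\sum_i(|U_i|-2)+n_v\Big)\\&\ge\sum_va_v\big(\sigma(d-2)+1+(1-\sigma)(n_v-1)\big)\\&=(d-2)\min(a,b)+a+(1-\sigma)\sum_va_v(n_v-1).\end{aligned}$$
Dropping the last term gives the first claim. In the second case every $n_v\ge2$, so the last term is at least $(1-\sigma)a=a-b=-\log\kappa$. ∎

*Proof of Theorem 2.* Take $n$ core nodes, and one private node $u_f$ for each core pair $f$. Set
$$D=n^{(k-1)/(k+1)},\qquad p=Dn^{1-k}=(D/n)^\gamma,\qquad\eta=8\,k!\,\delta,\qquad q=\frac D{n\eta}.$$
Each core $k$-set is a hyperedge with probability $p$. Each triple $f\cup\{u_f\}$ is a hyperedge with probability $q$.

Let $m_1=\binom nkp\sim nD/k!$. For large $n$ we have $q\le1/(2\gamma)$ and $m\le m_1+nD/(2\eta)\le2\,k!\,m_1/\eta$. Hence $\delta m\le m_1/4$. Every core $k$-set has $\rho_e\le p/q^\gamma=\eta^\gamma$.

Consider the algorithm that deletes each core pair $f$ whose private node is not isolated, and outputs the $k$-cliques of the remaining core graph. In expectation it finds at least $(1-q)^\gamma m_1\ge m_1/2$ true hyperedges.

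Every output is a clique in the projection of the core hyperedges alone. Apply Lemma 11 with $M=nD$ and all $D_v=D$, so that $\kappa=1$ and $\ell(e)=p$. In the core model, a set of pairs spanning $U$ has load at most $n^{k-|U|}p=\ell(U)$. By Lemmas 9 and 11, the algorithm's budget is at most $\gamma^\gamma m_1$.

Thus (1) requires $m_1/2\le L(\gamma\eta)^\gamma m_1+m_1/4$, which is the stated bound. ∎

### A.3 Proof of Theorem 3

Let $h$ be the binary entropy function, so that $h(\rho)\le\rho\log(1/\rho)+\rho$. By subadditivity, and conditioning each indicator only on its own clique event,
$$\mathrm{Ent}(\mathcal H\mid G)\le\sum_e\Pr(e\text{ is a clique})\,h(\rho_e)\le I+m.$$
The middle inequality of the theorem holds because $G$ is a function of $W$.

For the lower bound, let $u_e=\Pr(e\in\mathcal H\mid\mathcal H\setminus\{e\})$. Then $\mathbb Eu_e=p_e$ and $u_e\le\Lambda p_e$. The chain rule gives
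$$\mathrm{Ent}(\mathcal H)\ge\sum_e\mathbb E\,h(u_e)\ge\sum_ep_e\log\frac1{\Lambda p_e}.$$
Use the partitions and weights of A.1 with $\delta=1$, now for all hyperedges. The count vector $N=N(\mathcal H)$ determines $W$. Its entropy is at most its cross-entropy with the product law $\prod_S(1-x_S)x_S^{N_S}$. By (2) and (3),
$$\mathrm{Ent}(W)\le\sum_ep_e\log\frac1{\prod_{S\in P_e}x_S}+2\sum_Sx_S\le\sum_ep_e\log\frac{L_1\rho_e}{4\Lambda p_e}+m.$$
Subtracting gives $\mathrm{Ent}(\mathcal H\mid W)\ge I-m\log(L_1/4)-m\ge I-m\log L_1$. ∎

### A.4 Proof of Theorem 4

(a) Apply (1) to $A\setminus S_\theta$. This gives
$$\mathbb E|(A\cap\mathcal H)\setminus S_\theta|\le L\theta\beta+\delta m=2\delta m.$$
The budget of $S_\theta$ is at most $m/\theta=L\beta/\delta$.

(b) The maximum defining $r$ exists because $\varphi$ is nonincreasing, left-continuous, and equal to $1$ near zero. We have
$$J(S_r)\ge\frac{\varphi(r)}{1+\varphi(r)/r}\ge\frac r2.$$
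For any algorithm, $\mathbb E|A\cup\mathcal H|\ge\max(m,\mathbb E|A|)$. Applying (1) to the outputs with $\rho_e\le\theta$ therefore gives
$$J(A)\le\frac1m\sum_{e:\,\rho_e>\theta}p_e+L\theta+\delta.\tag{4}$$
At $\theta=r$ the first term is at most $r$, by maximality of $r$. Now take $\delta=r^{1/(\gamma+1)}$.

(c) Use (4) with $\theta=\varepsilon$, and let $\delta\to0$ after passing to the limit. This gives $J^*\le\varphi(1/2)+o(1)$. The sampler $S_{1/2}$ finds $\varphi(1/2)m$ hyperedges in expectation. Its expected number of false outputs is
$$\sum_{e:\,\rho_e\ge1/2}p_e(1/\rho_e-1)=o(m).\qquad∎$$

### A.5 Proof of Theorem 5

If $Bt>1$, take $\theta>1$, so that $A_t$ is empty and the bound holds. Otherwise put $\delta=(Bt)^{1/(\gamma+2)}$ and $\theta=t/\delta$. Call $e$ *good* if $\rho_e\ge\theta$, and *bad* otherwise.

Apply (1) to the bad outputs of the assumed algorithm. It misses at most $\varepsilon m$ hyperedges in expectation, so
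$$\sum_{e\text{ bad}}p_e\le(\varepsilon+\delta+L\theta B)m\le(\varepsilon+C_k\delta)m.$$

Call a clique of the projection of $\mathcal H_t$ *spurious* if no hyperedge of $\mathcal H_t$ contains it. If $e$ is spurious, then $\mathcal E_P$ holds in the thinned model for a partition with at least two parts. All original loads are at most $1$, so Lemma 9 bounds this probability by $\gamma^\gamma t^2q_e$.

In the original model, Harris's inequality gives
$$\Pr(e\text{ is a clique})\ge\prod_{S\in P_e}\big(1-\exp(-\lambda_S)\big)\ge2^{-\gamma}q_e.$$
Thus $q_e\le2^\gamma p_e/\theta$ for good $e$. The expected number of good spurious cliques is at most $(2\gamma)^\gamma t^2m/\theta=(2\gamma)^\gamma\delta tm$.

We claim that every member of $A_t\triangle\mathcal H_t$ is one of the following:

1. a subset of a bad hyperedge of $\mathcal H_t$;
2. a subset of a good spurious clique;
3. a hyperedge of $\mathcal H_t$ strictly inside another.

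A false output is either spurious or strictly inside a true hyperedge. In the latter case that hyperedge is bad, by maximality of the output. A missed hyperedge is either bad or strictly inside a good clique. That clique is in turn spurious or inside a true hyperedge. This proves the claim.

The three expected counts are at most $2^k(\varepsilon+C_k\delta)tm$, $2^k(2\gamma)^\gamma\delta tm$ and $t^2m$. The last bound uses independence and $\mathbb EW(f)\le1$. Since $t\le\delta$, the theorem follows. ∎

### A.6 Proof of Theorem 6

The output has size at most $|\mathcal H_0|/\theta'$, which gives the budget.

Consider a cell containing some $e$ with $\rho_e\ge\theta$, and let $\mu$ be the sum of its probabilities $p_e$. Let $N_0$ and $N_1$ count its training and query hyperedges, and let $Q$ count its query cliques. Then $\mathbb EQ\le\Gamma\mu/\theta$ and $\mathbb E|N_i-\mu|\le\sqrt\mu$.

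The cell is dropped only if $N_0<\mu/2$ or $Q>\mu/(2\theta')$. By Markov's inequality this has probability at most $2/\sqrt\mu+\delta$. The expected number of query hyperedges lost from the cell is at most
$$\mu\Pr(\text{dropped})+\mathbb E|N_1-\mu|\le\delta\mu+3\sqrt\mu.$$
Sum over the cells and apply Cauchy–Schwarz. ∎

### A.7 Proof of Theorem 7

Assume $\delta\le1$. Constants $c,C$ depend only on $k$ and $\Gamma$, while $C_1,C_2$ may also depend on $\delta$. Put $s_e=\max(1,\kappa_e)^{|e|-2}$. Define $\hat s_e$ in the same way, with $\deg_G(v)$ in place of $D_v$.

Since $\sum_vD_v\le km$, we have
$$\sum_{e\supseteq U}\ell(e)\le\exp(k)\,\ell(U),\qquad\sum_e\ell(e)\le\exp(k)\,m.$$
A set of pairs spanning $U$ thus has load at most $C\ell(U)$. Lemmas 9 and 11, with $M=m$, give
$$\Pr(e\text{ is a clique})\le C\ell(e)s_e.\tag{5}$$

**Step 1: large degree products cannot be recovered.** Fix $K\ge2\Gamma$ and let $\eta=\delta/k^2$. If $s_e>K$, direct multiplication shows that the product of $\ell(f)$ over the pairs $f$ in $e$ equals $\ell(e)s_e$. Each $\ell(f)\le1$, so $p_e\le\Gamma/s_e\le1/2$.

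Apply Lemma 10 to these hyperedges, with partitions into single pairs and weights $x_{\{f\}}=\eta\ell(f)$. Then $2\sum_fx_{\{f\}}\le\delta m$ and $y_e\le4\Gamma\eta^{-\gamma}/K$. Hence
$$\mathbb E\,|\{e\in A\cap\mathcal H:s_e>K\}|\le4\Gamma\eta^{-\gamma}\,\mathbb E|A|/K+\delta m.\tag{6}$$
For part (a), choose $K=4\Gamma\eta^{-\gamma}\beta/(\delta m)$. The right side is then at most $2\delta m$.

**Step 2: observed degrees rarely exclude a true hyperedge.** Given $e\in\mathcal H$, each $v\in e$ has expected degree in $G$ at most $k(1+D_v)$. With conditional probability at least $1-\delta$, every $v\in e$ therefore has $\deg_G(v)\le k^2(1+D_v)/\delta$. Also,
$$\prod_{v\in e}(1+D_v)\le2^{|e|}\,m^{(|e|-1)/2}\max(1,\kappa_e).$$
This is clear if all $D_v\ge1$. Otherwise one factor is at most $2$ and the rest are at most $2\sqrt m$.

So $\hat s_e\le C_1s_e$ on this event, where we take $C_1\ge1$. In expectation, all but $\delta m$ of the true hyperedges with $s_e\le K$ have $\hat s_e\le K':=C_1K$.

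**Step 3: few cliques pass the observed test.** Pair loads are at most $C$, so $\Pr(uv\in G)\ge c\lambda_{\{uv\}}$. Summing over $u$ gives $\mathbb E\deg_G(v)\ge cD_v$.

The variable $\deg_G(v)/k$ is self-bounding. Indeed, deleting one hyperedge removes fewer than $k$ neighbors, and each neighbor is removed by at most one such deletion. Thus
$$\Pr(\deg_G(v)\le cD_v/2)\le\exp(-cD_v/(8k)).$$

We claim that $s_e\Pr(\hat s_e\le K')\le CK'$. This is clear if $s_e=1$. Otherwise $1<\kappa_e\le D_v$ for every $v\in e$, so $s_e\le D_v^{k}$. Moreover, $s_e\le C\hat s_e$ unless some $v\in e$ has $\deg_G(v)\le cD_v/2$. Therefore
$$s_e\Pr(\hat s_e\le K')\le CK'+\sum_{v\in e}D_v^k\exp(-cD_v/(8k))\le CK',$$
after enlarging $C$.

Being a clique is an increasing event, and $\{\hat s_e\le K'\}$ is decreasing. By Harris's inequality and (5), the expected number of cliques with $\hat s_e\le K'$ is at most $CK'm\le C_2\beta$.

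**Proof of (a).** Allow $\lceil C_2\beta/\delta^2\rceil$ cliques of each size. Within a size, $\hat s_e$ is a nondecreasing function of the degree product. So, outside an event of probability at most $\delta^2$, the rule outputs every clique with $\hat s_e\le K'$.

That event costs at most $\delta\sqrt{\mathbb E|\mathcal H|^2}\le\sqrt2\,\delta m$ hyperedges, by Cauchy–Schwarz. Together with Steps 1 and 2, this gives $\mathbb E|(A\cap\mathcal H)\setminus S|\le5\delta m$. Rescale $\delta$.

**Proof of (b).** For the upper bound, use (6) with $K=\omega^{d-2}$, divide by $\max(m,\mathbb E|A|)$, and let $\delta\to0$ after passing to the limit.

For the lower bound, output all $d$-cliques with $\kappa_e\le1/\omega$. In a $d$-uniform hypergraph, a false $d$-clique is covered by hyperedges that meet it in proper subsets. By Lemma 9 and the second claim of Lemma 11, it occurs with probability at most $C\kappa_e\ell(e)$. The expected number of false outputs is thus at most $Cm/\omega=o(m)$. ∎

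### A.8 Proof of Theorem 8

Use events as the items of A.1, with $\Lambda=1$. Let $\pi_c=\Pr(c\in X\mid G)$, which vanishes unless $g(c)\subseteq G$. Put
$$B_c=\big(\pi_c-L\rho_c\mathbf 1\{g(c)\subseteq G\}\big)_+ .$$
Applying (1) to $\{c:\pi_c>L\rho_c\}$ gives $\sum_c\mathbb EB_c\le\delta m$.

Write $\pi_e=\Pr(e\in\mathcal H\mid G)$. A union bound gives
$$\pi_e\le LY_e+\sum_{c:\,e\in h(c)}B_c.$$
If $\pi_e>2LY_e$, then $\pi_e$ is at most twice the last sum. The expected number of such true hyperedges is therefore at most $2K\delta m$. The expected number with $\pi_e<\delta Y_e$ is at most $\delta\sum_e\mathbb EY_e\le K\delta m$. ∎

## B Additional Related Work

**Encoding arguments.** Lemma 10 removes part of a random configuration and describes it again more cheaply. This idea comes from the proofs of the spread lemma and the Kahn–Kalai conjecture [7–9]. Such methods give general recovery limits for a structure planted in independent noise [10, 11]. Here there is no independent noise, and the hyperedges hide one another. The freely chosen fragment weights $x_S$ take the place of the noise.

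**Clique covers and entropy.** Estimating a clique's probability by enumerating its covers, as in Lemma 9, is standard [3, 4, 6]. Lemma 11 extends the equal-degree cover estimates of [3] and [6, Lemma 6.1] to unequal degrees. The entropies of a hypergraph and its projection were compared in [4] for the uniform model.

**Group testing.** Hyperedges can be viewed as items and node pairs as tests. Listing all cliques is then the COMP decoder [12]. The proof in A.1 never uses that tests are pairs. It therefore applies to any nonadaptive design with at most $\gamma$ tests per item and arbitrary independent priors.

## C Limitations and Future Work

The constants grow rapidly with $k$, so the results are intended for bounded hyperedge sizes. Errors are measured against the total $m$. The theorems therefore do not settle exact recovery, or recovery of a class containing $o(m)$ hyperedges.

Theorem 2 shows that the exponent in Theorem 1 is optimal, but we do not know the best exponents in Theorems 4(b) and 5. We also do not know whether statistical almost exact recovery always implies efficient almost exact recovery after thinning by a fixed factor depending only on $k$.
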